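# The smallest attainable bias for the scale parameter of the Dhillon distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how far the bias in estimating the scale parameter $\theta$ of the Dhillon distribution can be reduced, given a complete sample of size $n$ and an unknown shape. The maximum likelihood estimator and the Jeffreys posterior median both have infinite bias for every $n\ge2$. For a family of elliptic regions $K$ that exhausts the parameter space, we show that estimators whose mean squared error stays bounded at each parameter value have maximal bias on $K$ at least $\exp\{-(C_K+o(1))\,n^2\log^2 n\}$. The constant $C_K$ is given by an arithmetic–geometric mean. We construct an asymptotically efficient estimator, depending on $K$ and not necessarily positive, that attains this bound with the same constant. The exponent has the same order on every compact set with nonempty interior. For fixed $n\ge6$, we also find the logarithmic asymptotics of the mean squared error needed to drive the bias on an elliptic region to zero.

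**Keywords:** Dhillon distribution; log-logistic distribution; bias reduction; bias–variance trade-off; analytic continuation.

## 1. Introduction

Maintenance decisions often rest on lifetime models fitted to few failures, and systematic error in the fitted parameters is then a real concern. For components whose risk declines, or rises to a peak and then declines, Dhillon [4] proposed the model with hazard and survival functions

$$
\frac{\beta\theta t^{\beta-1}}{1+\theta t^\beta}\qquad\text{and}\qquad\frac1{1+\theta t^\beta},\qquad t>0,
$$

where $\beta>0$ is the shape and $\theta>0$ is the scale. This is the log-logistic law, parametrized so that $\theta$ is the odds of failure within one unit of time. Ramos, Achire Quispe, de Oliveira and Achcar [17] developed an objective Bayesian analysis of the model; see also [1] for the usual log-logistic parametrization. They report from simulations that the posterior median under the Jeffreys prior is less biased than the maximum likelihood estimator (MLE). We ask how far any estimator of $\theta$ can carry this improvement.

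Existing methods remove finitely many terms from an expansion of the bias. For the log-logistic law in its usual parametrization, Reath, Dong and Wang [19] reduce the bias to second order. General tools include adjusted scores [6] and the iterated bootstrap [7]. Koltchinskii and Zhilova [11] and Koltchinskii and Li [10] combine corrections of arbitrary fixed order with asymptotic efficiency, and Jiao and Han [8] study such corrections in the binomial model through polynomial approximation.

In the opposite direction, Doss and Sethuraman [5] showed, under conditions on the likelihood ratios, that if no unbiased estimator exists then vanishing bias forces unbounded variance. Liu and Brown [12] treat singular problems. Derumigny and Schmidt-Hieber [3] give quantitative lower bounds aimed at nonparametric and high-dimensional models. We know of no earlier result that identifies even the order of the optimal bias in the present model.

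We find its logarithmic asymptotics exactly. Let $K$ be the elliptic region with base point $(\beta_0,\theta_0)$ and radius $R$ defined in (4) below. Among estimators whose mean squared error (MSE) stays bounded at each parameter value, the smallest maximal bias on $K$ is

$$
\exp\{-(C_K+o(1))\,n^2\log^2n\},\qquad
C_K=\frac{\pi}{32\,\bigl(\log\theta_0+\sqrt{\pi^2+\log^2\theta_0}\,\bigr)\operatorname{agm}(\cosh R,\sinh R)},\tag{1}
$$

where $\operatorname{agm}$ is the arithmetic–geometric mean. Requiring asymptotic efficiency does not change the constant. More generally, if $n\ge6$ and the MSE may be of order $V\ge1$, then $n\log n$ is replaced by $n\log n+\log V$, whenever this sum tends to infinity. For fixed $n$, this is a sharp quantitative form of the Doss–Sethuraman phenomenon in the Dhillon model.

Several ingredients come from earlier work. The lower bound is a duality argument in the spirit of Barankin [2]. Analytic continuation of the mean is a familiar way to exclude local unbiasedness (see, for example, [9]). Complex-analytic bounds on discs tangent to the boundary were used for bias–variance problems in population recovery [14, 16]. The construction uses Taylor expansion with sample splitting, as in [10], together with Walsh's rational interpolation [21] and McCullagh's complex parametrization of the Cauchy family [13]. Two facts specific to our model make the bounds meet. The first is a growth bound for the mean of any estimator at complex parameter values. The second is an unbiased estimator of the Cauchy characteristic function built from three logistic observations.

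Section 2 fixes the notation and the analytic tools. Section 3 examines the MLE and the Bayes estimator. Section 4 proves the lower bound, Section 5 constructs the estimator that attains it, and Section 6 concludes. Two auxiliary proofs are left to the appendices.

## 2. Background and properties

Let $T_1,\dots,T_n$ be independent $\mathrm{Dhillon}(\beta,\theta)$ lifetimes. Put $\alpha=\log\theta$ and $Y_i=\log T_i$. The density of $Y_i$ is

$$
p_{\beta,\alpha}(y)=\beta\,g(\alpha+\beta y),\qquad g(x)=\frac1{4\cosh^2(x/2)},
$$

so $Z_i=\alpha+\beta Y_i$ is standard logistic. For real $x$ and $x'$,

$$
\tfrac14e^{-|x|}\le g(x)\le\min\{\tfrac14,e^{-|x|}\},\qquad|\cosh(x+ix')|^2=\sinh^2x+\cos^2x'.\tag{2}
$$

Multiplying all the $Y_i$ by $c>0$ divides $\beta$ by $c$ and leaves $\theta$ unchanged. We call this *rescaling*.

An estimator is any real measurable function $\delta$ of the sample. For a compact parameter set $K$, write

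$$
\operatorname{Bias}_K(\delta)=\sup_{(\beta,\theta)\in K}|\mathbb E_{\beta,\theta}\delta-\theta|,\qquad
\operatorname{MSE}_{\beta,\theta}(\delta)=\mathbb E_{\beta,\theta}(\delta-\theta)^2 .
$$

The bias is taken to be infinite if $\delta$ fails to be integrable somewhere on $K$. We call a sequence of estimators *asymptotically efficient* if, locally uniformly in the parameters,

$$
n\operatorname{MSE}_{\beta,\theta}(\delta_n)\longrightarrow\theta^2\Bigl(3+\frac{9\alpha^2}{\pi^2+3}\Bigr).\tag{3}
$$

The limit is the information bound computed in [17, Section 3].

Fix $\beta_0,\theta_0,R>0$, and put

$$
\alpha_0=\log\theta_0,\qquad\kappa=\sqrt{\pi^2+\alpha_0^2},\qquad A=\alpha_0+\kappa>0.
$$

The associated *elliptic region* is

$$
K=\Bigl\{(\beta,\theta):\Bigl(\frac\beta{\beta_0}-\cosh R\Bigr)^2+\frac1{\pi^2}\Bigl(\alpha-\alpha_0\frac{\beta}{\beta_0}\Bigr)^2\le\sinh^2R\Bigr\}.\tag{4}
$$

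It is an ellipse in the $(\beta,\alpha)$ plane. The next proposition identifies it with a hyperbolic disc. In particular, these regions increase with $R$, shrink to $(\beta_0,\theta_0)$ as $R\to0$, and exhaust the parameter space as $R\to\infty$.

**Proposition 2.1.** *Let*

$$
v=\frac{\beta_0}\beta,\qquad u=\frac{\alpha_0-\alpha v}\pi,\qquad z=u+iv,\qquad w=-\frac{\alpha_0+i\pi}{\kappa}\cdot\frac{z-i}{z+i}.
$$

*Then $w$ maps the parameter space homeomorphically onto the unit disc, and*

$$
K=\Bigl\{\frac{1+|w|^2}{1-|w|^2}\le\cosh R\Bigr\}=\{|w|\le\tanh(R/2)\},\qquad
\alpha=\frac{\alpha_0(1+|w|^2)+\kappa(w+\bar w)}{1-|w|^2}.\tag{5}
$$

**Proof.** The map to $z$ is a homeomorphism onto the upper half-plane, and $w$ is a rotation of $w_0=(z-i)/(z+i)$. Direct calculation gives

$$
\frac{1+|w_0|^2}{1-|w_0|^2}=\frac{u^2+v^2+1}{2v},\qquad\frac{2w_0}{1-|w_0|^2}=\frac{u^2+v^2-1-2iu}{2v}.
$$

Inequality (4) reads $u^2+v^2+1\le2v\cosh R$, and $\alpha=(\alpha_0-\pi u)/v$. Both parts of (5) follow. ∎

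To treat large samples and large variances together, we let $(n,V)$ run through an arbitrary sequence of pairs with $n\ge1$, $V\ge1$ and

$$
H:=n\log n+\log V\longrightarrow\infty.\tag{6}
$$

The estimator $\delta$ may change along the sequence. Notice that (6) implies $n=o(H)$. The letter $C$ denotes constants that may change from line to line and never depend on $(n,V)$.

We need two facts from complex analysis. The first is the two-constants theorem [18, Section 4.3], in the following form. Let $I$ be a nondegenerate compact interval in an open disc or rectangle $\mathcal U$. Suppose that $f$ is holomorphic on $\mathcal U$, with $|f|\le M$ on $\mathcal U$ and $|f|\le\varepsilon$ on $I$. Then

$$
|f|\le\varepsilon^{\omega}M^{1-\omega}\quad\text{on }\mathcal U,
$$

where $\omega$ is the harmonic measure of $I$ in $\mathcal U\setminus I$. The function $\omega$ is positive and continuous on $\mathcal U$, and equals $1$ on $I$.

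The second fact concerns rational functions that are small on an interval. Let $\mathbb C_+=\{\operatorname{Re}\zeta>0\}$. For $I=[s_-,s_+]$ with $0<s_-<s_+$, put

$$
\gamma(I)=\int_{s_+}^\infty\frac{dx}{\sqrt{(x^2-s_-^2)(x^2-s_+^2)}}
=\frac{\pi}{2\operatorname{agm}\bigl(s_+,\sqrt{s_+^2-s_-^2}\bigr)}
=\frac{\pi}{2\operatorname{agm}(s_++s_-,\,s_+-s_-)}.\tag{7}
$$

The equalities follow from the substitution $x=s_+/\sin\phi$, Gauss's integral formula for $\operatorname{agm}$, and one step of the agm iteration.

**Lemma 2.2.** *There are finite products $B_S(\zeta)=\prod_i(\zeta-s_i)/(\zeta+s_i)$, indexed by $S>0$ and with all $s_i\in I$, such that as $S\to\infty$:*

1. *$S':=2\sum_is_i=(1+o(1))S$;*
2. *$|B_S|\le e^{-(\gamma(I)-o(1))S}$ on $I$;*
3. *$|1/B_S|\le e^{(\gamma(I)+o(1))S}$ on each compact subset of $\mathbb C_+\setminus I$.*

*Moreover, $|B_S|=1$ on the imaginary axis, and*

$$
\log|1/B_S(\zeta)|\le\frac{S'\operatorname{Re}\zeta}{\operatorname{dist}(\zeta,I)^2}\qquad(\operatorname{Re}\zeta\ge0,\ \zeta\notin I).\tag{8}
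$$

**Proof.** This is classical potential theory; see Appendix A. ∎

## 3. Maximum likelihood and Bayes estimators

For $n\ge2$, the log-likelihood is strictly concave in $(\alpha,\beta)$ and almost surely has a unique maximizer $(\hat\alpha,\hat\beta)$. Let $(\hat\alpha_Z,\hat\beta_Z)$ be the same statistic computed from $Z_1,\dots,Z_n$. Then

$$
\hat\alpha=\hat\alpha_Z+\alpha\hat\beta_Z.\tag{9}
$$

The Jeffreys prior is $d\alpha\,d\beta/\beta$, and its posterior is proper unless all observations are equal [17, Proposition 4.1]. The Bayes estimator in the simulations of [17] is the posterior median.

**Proposition 3.1.** *Let $n\ge2$, and let $\delta$ be either the MLE of $\theta$ or its exact Jeffreys posterior median. Then $\mathbb E_{\beta,\theta}\,\delta^p=\infty$ for all $\beta,\theta,p>0$.*

**Proof.** We first show that, when $\alpha\ge0$,

$$
\log\delta\ge q_1+\alpha q_2,
$$

where $q_1$ and $q_2>0$ are functions of the $Z_i$ alone. For the MLE this is (9). For the Bayes estimator, let $(a',b')$ follow the posterior computed from the $Z_i$. The map $(a',b')\mapsto(a'+\alpha b',\beta b')$ preserves the prior and sends this posterior to the one computed from the $Y_i$. We may therefore take $q_1$ and $q_2$ to be the lower quartiles of $a'$ and $b'$.

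Choose $c>0$ with $P(q_1\ge-1/c,\ q_2\ge2c)\ge1/2$. When $\alpha=\beta=x\ge c^{-2}$, the event $\{\delta\ge e^{cx}\}$ then has probability at least $1/2$.

Now fix any $(\beta,\theta)$. By (2), for $x\ge\beta$,

$$
p_{x,x}(y)\le xe^{-\beta|1+y|}\le Cx\,p_{\beta,\alpha}(y).
$$

Hence $\mathbb E_{\beta,\theta}\delta^p\ge\frac12e^{pcx}(Cx)^{-n}$ for all large $x$. The right side tends to infinity. ∎

Thus the exact bias and MSE of both estimators of $\theta$ are infinite, although a simulation may never meet the samples responsible for this. The logarithm of $\theta$ is much easier to estimate.

**Lemma 3.2.** *For samples of size $m\ge10$, the statistic $\tilde\alpha_m=\hat\alpha/\mathbb E\hat\beta_Z$ is unbiased for $\alpha$ and has locally bounded variance. Locally uniformly in the parameters,*

$$
m\operatorname{Var}\tilde\alpha_m\longrightarrow3+\frac{9\alpha^2}{\pi^2+3}.
$$

**Proof.** See Appendix B. ∎

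## 4. Lower bound for the bias

In this section $a=\pi/2$, and we work along the curve

$$
\alpha(\lambda)=a(\lambda-\lambda^{-1}),\qquad\beta(\lambda)=a(\lambda+\lambda^{-1}),\qquad\lambda>0.\tag{10}
$$

On this curve $\theta$ grows like $e^{a\lambda}$, while the mean of an estimator grows at most polynomially. We show that two such functions cannot be too close on an interval.

### 4.1. The mean at complex parameter values

**Lemma 4.1.** *Fix $\eta>0$ and a parameter $(\beta_*,\theta_*)$ with $\beta_*<\pi\eta$. Let $\delta$ be an estimator with $M^2=\mathbb E_{\beta_*,\theta_*}\delta^2<\infty$. Its mean $\mathcal M(\lambda)$ at the points (10) with $\lambda\ge\eta$ extends holomorphically to a neighborhood of the half-plane $\operatorname{Re}\lambda\ge\eta$. On that half-plane,*

$$
|\mathcal M(\lambda)|\le M\,C^n\,|\lambda|^{n/2}\Bigl(\frac{|\lambda|}{\operatorname{Re}\lambda}\Bigr)^{9n/2},\tag{11}
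$$

*where $C$ depends only on $\eta,\beta_*,\theta_*$.*

**Proof.** Write $\lambda=\rho e^{i\varphi}$ and $c=\cos\varphi\in(0,1]$. For real $y$, put $\ell=\alpha(\lambda)+\beta(\lambda)y$ and $x=\alpha(\rho)+\beta(\rho)y$. Then

$$
\operatorname{Re}\ell=cx,\qquad(\operatorname{Im}\ell)^2=(1-c^2)\{x^2+\pi^2(1-y^2)\}.
$$

If $|x|\le c$, then $(\operatorname{Im}\ell)^2\le\pi^2-(\pi^2-1)c^2\le(\pi-c^2)^2$. By (2),

$$
|\cosh(\ell/2)|\ge\sin(c^2/2)\ge c^2/\pi.
$$

If $|x|>c$, then (2) gives instead

$$
|\cosh(\ell/2)|\ge\sinh(c|x|/2)\ge\tfrac14c^2e^{c|x|/2}.
$$

In both cases $|g(\ell)|\le7c^{-4}e^{-c|x|}$.

We have $|\beta(\lambda)|\le\beta(\rho)$, and $x=\beta(\rho)(y-y_\rho)$ with $|y_\rho|<1$. Thus $f_\lambda(y)=\beta(\lambda)g(\ell)$ is holomorphic in $\lambda\in\mathbb C_+$, and

$$
|f_\lambda(y)|\le7c^{-4}\beta(\rho)\,e^{-c\beta(\rho)|y-y_\rho|}.\tag{12}
$$

The density $p_*$ at $(\beta_*,\theta_*)$ is at least $C^{-1}e^{-\beta_*|y-y_\rho|}$. When $\operatorname{Re}\lambda\ge\eta$, we have $2c\beta(\rho)\ge\pi\eta>\beta_*$, so

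$$
\int\frac{|f_\lambda|^2}{p_*}\,dy\le\frac{Cc^{-8}\beta(\rho)^2}{2c\beta(\rho)-\beta_*}\le Cc^{-9}\rho .
$$

The Cauchy–Schwarz inequality, applied to $\mathcal M(\lambda)=\int\delta\prod_if_\lambda(y_i)\,dy$, gives (11).

Locally in $\lambda$, (12) bounds the integrand by a multiple of the integrable function $|\delta|\prod_ie^{-a\eta|y_i|}$. Hence $\mathcal M$ is holomorphic for $\operatorname{Re}\lambda>\eta$. The same argument with a slightly smaller $\eta$ gives the required neighborhood. ∎

### 4.2. A bound along the curve

**Proposition 4.2.** *Let $\beta_*<\pi\eta$ and $\eta<\lambda_-<\lambda_+$, and put $I=[\lambda_--\eta,\lambda_+-\eta]$. Assume (6) and $\mathbb E_{\beta_*,\theta_*}\delta^2=O(V)$. Then*

$$
\varepsilon:=\max_{\lambda_-\le\lambda\le\lambda_+}\bigl|\mathcal M(\lambda)-e^{\alpha(\lambda)}\bigr|\ \ge\ \exp\Bigl\{-\Bigl(\frac{\gamma(I)}{8\pi}+o(1)\Bigr)H^2\Bigr\}.
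$$

**Proof.** We may assume $\varepsilon\le1$. Put

$$
F(\zeta)=\mathcal M(\zeta+\eta)\exp\Bigl\{\frac a{\zeta+\eta}-a\eta\Bigr\},\qquad\Delta(\zeta)=e^{a\zeta}-F(\zeta).
$$

The exponential factor in $F$ is bounded for $\operatorname{Re}\zeta\ge0$, and $|\Delta|\le C\varepsilon$ on $I$.

Fix $\tau\in(0,1)$ and define $L$ by

$$
2(1-\tau)aL=H/2.
$$

Then $L\to\infty$ and $n=o(L)$. Take $B=B_S$ from Lemma 2.2 with $S=aL^2$. Define

$$
\Phi[f]=\frac1{2\pi i}\oint\frac{f(\zeta)\,\zeta^{4n}}{B(\zeta)}\,d\zeta,
$$

where the contour winds once around $I$. We evaluate this functional on three different contours.

*Step 1: a large circle.* For $|\zeta|>s_+$,

$$
\frac1{B(\zeta)}=\exp\Bigl\{2\sum_i\Bigl(\frac{s_i}\zeta+\frac{s_i^3}{3\zeta^3}+\cdots\Bigr)\Bigr\}=\sum_{q\ge0}b_q\zeta^{-q},\qquad b_q\ge\frac{(S')^q}{q!}.
$$

Consequently,

$$
\Phi[e^{a\zeta}]=\sum_{q>4n}b_q\frac{a^{q-4n-1}}{(q-4n-1)!},
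$$

and every term is positive. Keep only the term $q=\lceil aL\rceil$. Since $(S')^q=(aL^2)^qe^{o(L)}$ and $n=o(L)$, Stirling's formula gives

$$
\Phi[e^{a\zeta}]\ge e^{o(L)}L^{4n+1}\,\frac{(aL)^q}{q!}\,\frac{(aL)^{q-4n-1}}{(q-4n-1)!}=L^{4n}e^{2aL+o(L)}.\tag{13}
$$

*Step 2: a circle tangent to the imaginary axis.* Let $L'=L/\tau$, and use the circle with diameter $[0,L']$. On it $|\zeta|^2=L'\operatorname{Re}\zeta$, so $\operatorname{dist}(\zeta,I)^2\ge(L'-2s_+)\operatorname{Re}\zeta$. By (8),

$$
\log|1/B(\zeta)|\le\frac{S'}{L'-2s_+}=\tau aL+o(L).
$$

The point $\lambda=\zeta+\eta$ lies in the closed disc with diameter $[0,L'+\eta]$. Hence $|\lambda|^2/\operatorname{Re}\lambda\le L'+\eta$. Also $|\zeta|\le|\lambda|$, so (11) yields

$$
|F(\zeta)|\,|\zeta|^{4n}\le C^n\sqrt V\Bigl(\frac{|\lambda|^2}{\operatorname{Re}\lambda}\Bigr)^{9n/2}\le C^n\sqrt V\,L^{9n/2},
$$

where $C$ may depend on $\tau$. The weight $\zeta^{4n}$ was chosen to produce this bound. Next,

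$$
\sqrt V\,L^{n/2}=e^{H/2}(L/n)^{n/2}=e^{H/2+o(L)}.
$$

Combining these estimates with the definition of $L$, we obtain

$$
|\Phi[F]|\le L^{4n}e^{(2-\tau)aL+o(L)}.\tag{14}
$$

By (13) and (14), eventually $|\Phi[\Delta]|\ge1$.

*Step 3: a contour close to $I$.* Fix an open disc $\mathcal U\supset I$ whose closure lies in $\mathbb C_+$. By (11), $|\Delta|\le e^{O(L)}$ on $\mathcal U$. Choose a fixed contour in $\mathcal U\setminus I$, surrounding $I$, on which the harmonic measure of $I$ is at least $1-\tau$. The two-constants theorem gives $|\Delta|\le\varepsilon^{1-\tau}e^{O(L)}$ on this contour. By Lemma 2.2(3),

$$
1\le|\Phi[\Delta]|\le\varepsilon^{1-\tau}\exp\{(\gamma(I)+o(1))aL^2\}.
$$

Since $aL^2=H^2/\{8\pi(1-\tau)^2\}$, it follows that

$$
\limsup\frac{\log(1/\varepsilon)}{H^2}\le\frac{\gamma(I)}{8\pi(1-\tau)^3}.
$$

Let $\tau\to0$. ∎

### 4.3. Bounds on parameter regions

**Theorem 4.3.** *Let $K$ be the elliptic region (4), and let $C_K$ be as in (1). Assume (6), and suppose that $\operatorname{MSE}_{\beta,\theta}(\delta)=O(V)$ for each fixed $(\beta,\theta)\in(0,\infty)^2$. Then*

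$$
\operatorname{Bias}_K(\delta)\ge\exp\{-(C_K+o(1))(n\log n+\log V)^2\}.
$$

**Proof.** Rescale so that $\beta_0=\kappa$, which does not change $C_K$. At $\lambda=(A/\pi)e^t$, the curve (10) has

$$
\alpha=\alpha_0\cosh t+\kappa\sinh t,\qquad\beta/\beta_0=\cosh t+(\alpha_0/\kappa)\sinh t .
$$

This point gives equality in (4) when $R$ is replaced by $|t|$. The arc between $\lambda_\pm=(A/\pi)e^{\pm R}$ therefore lies in $K$.

For each $\eta\in(0,\lambda_-)$, apply Proposition 4.2 with $(\beta_*,\theta_*)=(\eta,1)$. As $\eta\to0$, formula (7) shows that its constant tends to

$$
\frac{\gamma([\lambda_-,\lambda_+])}{8\pi}=\frac1{16\,(2A/\pi)\operatorname{agm}(\cosh R,\sinh R)}=C_K.\qquad∎
$$

The exact constant uses the MSE at parameters outside $K$. For the order of the exponent, control at one point is enough.

**Theorem 4.4.** *Let $K$ be any compact parameter set with an interior point $(\beta_*,\theta_*)$. Assume (6) and $\operatorname{MSE}_{\beta_*,\theta_*}(\delta)=O(V)$. Then eventually $\operatorname{Bias}_K(\delta)\ge e^{-CH^2}$, where $C$ depends only on $K$ and $(\beta_*,\theta_*)$.*

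**Proof.** We may assume $\operatorname{Bias}_K(\delta)\le1$. Rescale so that $\beta_*=\pi$. For some $d>0$, the set $K$ contains all parameters with $\pi\le\beta\le\pi+d$ and $|\alpha-\log\theta_*|\le d$. Choose $1<\eta<\lambda_-<\lambda_+$ with $\beta(\lambda_+)\le\pi+d$.

Let $\mathcal U$ be a bounded open rectangle in the strip $|\operatorname{Im}\alpha|<\pi/2$ that contains both $[\log\theta_*-d,\log\theta_*+d]$ and $[0,\alpha(\lambda_+)]$. For $\alpha\in\mathcal U$ and $\pi\le\beta\le\pi+d$, formula (2) gives

$$
|p_{\beta,\alpha}|\le2p_{\beta,\operatorname{Re}\alpha}\le Cp_*.
$$

For each such $\beta$, the bias is therefore holomorphic in $\alpha\in\mathcal U$ and bounded by $e^{O(H)}$. By the two-constants theorem, it is at most $\operatorname{Bias}_K(\delta)^ce^{O(H)}$ on $[0,\alpha(\lambda_+)]$, with a fixed $c>0$. This bounds the quantity $\varepsilon$ of Proposition 4.2 from above. That proposition applies because $\beta_*=\pi<\pi\eta$, and the result follows. ∎

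Taking $n$ and $\delta$ fixed and $V\to\infty$ shows, in particular, that no estimator of $\theta$ is unbiased with finite variance on a nonempty open set of parameters.

## 5. An estimator attaining the bound

Throughout this section, $K$ is the elliptic region (4). We write $\|\cdot\|$ for the $L^2$ norm under $(\beta,\theta)$. Constants in bounds for this norm may depend on $(\beta,\theta)$, but they are bounded on compact parameter sets.

The plan is to estimate about $n/2$ terms of the series $\theta=\sum_j\alpha^j/j!$ without bias. The remainder is divided by a large factorial, so we can afford to estimate it with a very large variance. Six observations are reserved for that purpose.

### 5.1. Unbiased estimation of polynomials in $w$ and $\bar w$

**Proposition 5.1.** *For all integers $j,l\ge0$, there is a complex statistic $W_{jl}$ of six observations such that, at every parameter value,*

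$$
\mathbb EW_{jl}=w^j\bar w^{\,l},\qquad\|W_{jl}\|\le C(1+j)^2(1+l)^2.
$$

**Proof.** Put $X_i=(\alpha_0+\beta_0Y_i)/\pi=u+vZ_i/\pi$ and $D=X_2-X_3$. The density of $D$ is bounded by $\pi/(4v)$, so $\mathbb E|D|^{-1/2}$ is locally bounded. For $\xi>0$ and $x=2v\xi$, the logistic characteristic function gives

$$
\mathbb Ee^{i\xi X_1}=e^{i\xi u}\frac{v\xi}{\sinh v\xi},\qquad
\mathbb E\cos(\xi D)=\Bigl(\frac{v\xi}{\sinh v\xi}\Bigr)^2=x^2\sum_{q\ge1}qe^{-qx}.\tag{15}
$$

For $s\neq0$, define the improper integral

$$
\chi(s)=\int_1^\infty\cos(ts)\,\frac{t-1}{t^2}\,dt.
$$

The weight is at most $1/t$, and its derivative is at most $1/t^2$ in absolute value. Split the range at $\max\{1,1/|s|\}$ and integrate by parts beyond that point. This shows that the integral converges and that all its partial integrals are bounded by $C|s|^{-1/4}$. By dominated convergence and (15),

$$
\mathbb E\chi(\xi D)=\sum_{q\ge1}qx^2\int_1^\infty(t-1)e^{-qtx}\,dt=\sum_{q\ge1}\frac{e^{-qx}}q.
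$$

Let $\mu$ be the Möbius function, and put $J(s)=\sum_{k\ge1}\mu(k)\chi(ks)/k$. The series converges absolutely, and $|J(s)|\le C|s|^{-1/4}$. Möbius inversion gives

$$
\mathbb EJ(\xi D)=\sum_{k,q\ge1}\frac{\mu(k)}{kq}e^{-kqx}=e^{-2v\xi}.
$$

The statistic $\Xi_\xi=e^{i\xi X_1}\int_0^1J(t\xi D)\,dt$ therefore satisfies

$$
|\Xi_\xi|\le C|\xi D|^{-1/4},\qquad
\mathbb E\,\Xi_\xi=e^{i\xi u}\,\frac{v\xi}{\sinh v\xi}\,\frac{1-e^{-2v\xi}}{2v\xi}=e^{i\xi z}.\tag{16}
$$

The last expression is the characteristic function of the Cauchy law with location $u$ and scale $v$.

Let $\mathcal L_q$ be the Laguerre polynomial of degree $q$, and recall that $w_0=(z-i)/(z+i)$. The Laplace transform of $\mathcal L_q$ gives

$$
w_0^q-w_0^{q+1}=2\int_0^\infty e^{-\xi}\mathcal L_q(2\xi)\,e^{i\xi z}\,d\xi.
$$

We have $|e^{-\xi}\mathcal L_q(2\xi)|\le1$ for $\xi\ge0$ [20, (7.21.3)]. The power series of $\mathcal L_q$ also gives $|\mathcal L_q(2\xi)|\le e^{2\sqrt{2q\xi}}\le e^{\xi/2}$ for $\xi\ge32q$. Hence

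$$
\int_0^\infty e^{-\xi}|\mathcal L_q(2\xi)|\,\xi^{-1/4}\,d\xi\le C(1+q).
$$

By (16) and Fubini's theorem, the statistic

$$
1-2\sum_{q<j}\int_0^\infty e^{-\xi}\mathcal L_q(2\xi)\,\Xi_\xi\,d\xi
$$

has mean $w_0^j$ and modulus at most $1+Cj^2|D|^{-1/4}$. Multiplication by a known constant of modulus one turns it into an unbiased estimator of $w^j$. Finally, multiply by the conjugate of the corresponding estimator of $w^l$, computed from three other observations. ∎

### 5.2. Nearly unbiased estimation from six observations

**Proposition 5.2.** *Let $h$ be an entire function that is real on the real axis and satisfies $|h(x)|\le\max\{1,e^{\operatorname{Re}x}\}$. For every large $N$, there is a real statistic $\hat h_N$ of six observations such that*

$$
\|\hat h_N\|\le Ce^N,\qquad\max_K|\mathbb E\hat h_N-h(\alpha)|\le\exp\{-(4C_K-o(1))N^2\}
$$

*as $N\to\infty$. These statements hold uniformly in $h$.*

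**Proof.** *Step 1: reduction to one variable.* The function

$$
(w_1,w_2)\longmapsto h\Bigl(\frac{\alpha_0(1+w_1w_2)+\kappa(w_1+w_2)}{1-w_1w_2}\Bigr)
$$

is symmetric and holomorphic on $\{|w_1w_2|<1\}$. This domain is a union of polydiscs centered at the origin, so the Taylor series converges throughout it. Group its terms by the difference of the two exponents. By (5),

$$
h(\alpha)=G_0(\Lambda)+\sum_{q\ge1}(w^q+\bar w^{\,q})\,G_q(\Lambda),\qquad\Lambda=\frac{1+|w|^2}{1-|w|^2}.\tag{17}
$$

To identify $G_q$, set $w_1=e^{i\phi}$, $w_2=se^{-i\phi}$ and $\zeta=(1+s)/(1-s)$, with $|s|<1$. Taking the $q$th Fourier coefficient gives

$$
G_q(\zeta)=\frac1{2\pi}\int_0^{2\pi}h\bigl((\alpha_0+\kappa\cos\phi)\zeta+i\kappa\sin\phi\bigr)e^{-iq\phi}\,d\phi.
$$

Thus $G_q$ is entire, and $|G_q(\zeta)|\le e^{A\operatorname{Re}\zeta}$ on $\mathbb C_+$ for every $q$.

*Step 2: bounded approximants.* On $K$, the variable $\Lambda$ ranges over $I=[1,\cosh R]$. By (7), $\gamma(I)=16AC_K$. Put $L=N/(2A)$, and take $B=B_S$ from Lemma 2.2 with $S=AL^2$.

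Let $\Gamma$ be the boundary of $\{t:|t|\le L,\ \operatorname{Re}t\ge L^{-2}\}$. By (8), $\log|1/B|$ is at most $AL+o(L)$ on the circular part of $\Gamma$ and is $O(1)$ on the straight part. Therefore

$$
|G_q/B|\le e^{(1+o(1))N}\quad\text{on }\Gamma.\tag{18}
$$

Define

$$
F_q(\zeta)=\frac1{2\pi i}\oint_\Gamma\frac{G_q(t)}{t-\zeta}\Bigl(1-\frac{B(\zeta)}{B(t)}\Bigr)dt.
$$

The singularity at $t=\zeta$ is removable, so $F_q$ is holomorphic near the closed right half-plane. By Cauchy's formula,

$$
\frac{B(\zeta)}{2\pi i}\oint_\Gamma\frac{G_q(t)\,dt}{B(t)(t-\zeta)}=
\begin{cases}G_q(\zeta)-F_q(\zeta),&\zeta\text{ inside }\Gamma,\\-F_q(\zeta),&\zeta\text{ outside }\Gamma.\end{cases}
$$

The second case shows that $F_q$ vanishes at infinity. On the imaginary axis, $|B|=1$ and $|t-\zeta|\ge L^{-2}$. Hence (18) and the maximum principle give

$$
|F_q|\le e^{(1+o(1))N}\quad\text{on }\mathbb C_+.\tag{19}
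$$

The first case, together with (18) and Lemma 2.2(2), gives

$$
\max_I|G_q-F_q|\le e^{-(\gamma(I)-o(1))AL^2}=e^{-(4C_K-o(1))N^2}.\tag{20}
$$

*Step 3: truncation.* By (19), every Taylor coefficient of $s\mapsto F_q((1+s)/(1-s))$ has modulus at most $e^{(1+o(1))N}$. In (17), discard the terms with $q>N^3$. In the others, replace $G_q(\Lambda)$ by the Taylor polynomial of this function of degree $\lfloor N^3\rfloor$, evaluated at $s=|w|^2$.

The result is a polynomial $\sum_{j,l\le2N^3}c_{jl}w^j\bar w^{\,l}$ with $|c_{jl}|\le e^{(1+o(1))N}$. On $K$, the two truncations cost at most $e^{O(N)}\{\tanh(R/2)\}^{N^3}$. By (20), the polynomial is therefore within $e^{-(4C_K-o(1))N^2}$ of $h(\alpha)$ on $K$.

By Proposition 5.1, the statistic $\operatorname{Re}\sum c_{jl}W_{jl}$ has the required bias, and its norm is at most $Ce^{(1+o(1))N}$. The $o(1)$ terms depend neither on $h$ nor on the true parameter. Replacing $N$ by a suitable $(1-o(1))N$ completes the proof. ∎

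### 5.3. Unbiased estimation of powers of $\log\theta$

**Lemma 5.3.** *For $n\ge6$, there are integers $k_n\ge0$ with $k_n/n\to1/2$, and statistics $Q_{n,j}$ of the first $n-6$ observations, such that for $0\le j\le k_n$,*

$$
\mathbb EQ_{n,j}=\alpha^j,\qquad\|Q_{n,j}\|\le(C\log n)^j.
$$

**Proof.** Fix $d\ge1$ and take $2d+2$ observations. Write $\operatorname{rg}$ for the sample range, and put

$$
\Theta=-\frac{Y_1}{\operatorname{rg}(Y)}=\frac{\alpha-Z_1}{\operatorname{rg}(Z)}.
$$

Since $g\le1/4$, we have $P(\operatorname{rg}(Z)\le x\mid Z_1)\le(x/2)^{2d+1}$. It follows that

$$
\mathbb E\Bigl(\frac{1+|Z_1|}{\operatorname{rg}(Z)}\Bigr)^{2d}<\infty.\tag{21}
$$

For $l\le d$, the mean of $\Theta^l$ is a polynomial in $\alpha$ of exact degree $l$, with known coefficients. Some linear combination $P_d$ of $1,\Theta,\dots,\Theta^d$ is therefore unbiased for $\alpha^d$. By (21), $\|P_d\|\le\{c_d(1+|\alpha|)\}^d$, where $c_d>0$ depends only on $d$.

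Now let $d=d_n$ be the largest integer $d\le\sqrt n$ with $c_d\le c_1\log n$. Then $d_n\to\infty$. Write $j=qd+r$ with $0\le r<d$. Let $Q_{n,j}$ be the product of $q$ copies of $P_d$ and $r$ copies of $P_1$, computed from disjoint observations. It has the stated mean and norm, and it uses at most $(2+2/d)j+2d$ observations. Since $Q_{n,0}=1$ uses none, we may take

$$
k_n=\max\Bigl\{0,\Bigl\lfloor\frac{n-6-2d_n}{2+2/d_n}\Bigr\rfloor\Bigr\}.\qquad∎
$$

### 5.4. The estimator

**Theorem 5.4.** *Let $K$ be the elliptic region (4). Assume (6) and $n\ge6$. There are estimators $\delta$, depending on $K$, $n$ and $V$, such that $\operatorname{MSE}_{\beta,\theta}(\delta)=O(V)$ locally uniformly on the whole parameter space, and*

$$
\operatorname{Bias}_K(\delta)\le\exp\{-(C_K-o(1))(n\log n+\log V)^2\}.
$$

*When $V=1$ and $n\to\infty$, these estimators are asymptotically efficient.*

**Proof.** Put $k=k_n$. Taylor's formula gives

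$$
\theta=\sum_{j<k}\frac{\alpha^j}{j!}+\frac{\alpha^k}{k!}\,h(\alpha),\qquad h(x)=k\int_0^1(1-t)^{k-1}e^{tx}\,dt,
$$

with $h(x)=e^x$ if $k=0$. The function $h$ satisfies the assumptions of Proposition 5.2. Let $\hat h_N$ be its estimator from the last six observations, with

$$
N=\tfrac12\log V+\log k!-2k\log\log n.
$$

The difference $N-H/2$ depends only on $n$ and is $o(n\log n)$ as $n\to\infty$. Hence $N=(\frac12+o(1))H$ along every sequence satisfying (6). We ignore the finitely many terms for which $N$ is too small for Proposition 5.2.

Let $m=\lfloor\sqrt n\rfloor$, and choose $n_0$ so that $10\le m<k$ whenever $n\ge n_0$. For such $n$, compute the estimator of Lemma 3.2 on $m$ disjoint blocks of size $m$, obtaining $a_1,\dots,a_m$. For $j\le m$, let $U_j$ be the average of all products of $j$ of these with distinct indices. In all other cases, that is, when $j>m$ or $n<n_0$, let $U_j=Q_{n,j}$. Then $\mathbb EU_j=\alpha^j$ in every case. Our estimator is

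$$
\delta=\sum_{j<k}\frac{U_j}{j!}+\frac{Q_{n,k}\,\hat h_N}{k!}.\tag{22}
$$

*Bias.* The two factors in the last term are independent, so

$$
\mathbb E\delta-\theta=\frac{\alpha^k}{k!}\bigl\{\mathbb E\hat h_N-h(\alpha)\bigr\}.
$$

We have $|\alpha|^k/k!\le e^{|\alpha|}$ and $4N^2=(1+o(1))H^2$. Proposition 5.2 gives the asserted bound.

*Mean squared error.* By independence and the choice of $N$,

$$
\Bigl\|\frac{Q_{n,k}\hat h_N}{k!}\Bigr\|\le C\sqrt V\Bigl(\frac C{\log n}\Bigr)^k.\tag{23}
$$

This is $O(\sqrt V)$ uniformly in $n$, and it is $o(\sqrt V/n)$ as $n\to\infty$.

For each fixed $n$, the sum in (22) has locally bounded norm and does not involve $V$. It remains to examine this sum as $n\to\infty$. Its terms with $j>m$ have total norm at most

$$
\sum_{j>m}\frac{(C\log n)^j}{j!}=o(1/n).\tag{24}
$$

For the other terms, put $e_m(x)=\sum_{j\le m}x^j/j!$ and $\sigma^2=\operatorname{Var}a_1=O(1/m)$. Let $\bar U_l$ be the average of all products of $l$ of the variables $a_i-\alpha$ with distinct indices. Expanding the products gives the Hoeffding decomposition

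$$
\sum_{j\le m}\frac{U_j}{j!}=e_m(\alpha)+\sum_{l=1}^m\frac{e_m^{(l)}(\alpha)}{l!}\,\bar U_l.
$$

The $\bar U_l$ are centered and uncorrelated, with variances $\sigma^{2l}/\binom ml$. Since $|e_m^{(l)}(\alpha)|\le e^{|\alpha|}$ and $l!\binom ml\ge m$,

$$
\operatorname{Var}\sum_{j\le m}\frac{U_j}{j!}=\frac{e_m'(\alpha)^2\sigma^2}{m}+O(m^{-3}).
$$

Both $e_m(\alpha)$ and $e_m'(\alpha)$ equal $\theta+o(1/n)$, and $m^2/n\to1$. By Lemma 3.2, the sum over $j\le m$ satisfies (3). The triangle inequality, with (23) and (24), now gives $\operatorname{MSE}(\delta)=O(V)$ in general and (3) when $V=1$. All these estimates are locally uniform in the parameters. ∎

**Corollary 5.5.**

1. *For an elliptic region $K$, formula (1) gives the smallest attainable maximal bias as $n\to\infty$. This holds both among estimators whose MSE is bounded at each parameter value and among asymptotically efficient estimators.*
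2. *For any compact $K$ with nonempty interior, the smallest attainable maximal bias in either class is eventually between $e^{-Cn^2\log^2n}$ and $e^{-cn^2\log^2n}$, with $c,C>0$ depending only on $K$.*
3. *Fix $n\ge6$ and an elliptic region $K$. As $\varepsilon\to0$, bias at most $\varepsilon$ on $K$ is attainable with MSE $O(V_\varepsilon)$ at every parameter value, where*
$$
\log V_\varepsilon=(1+o(1))\sqrt{C_K^{-1}\log(1/\varepsilon)}.
$$
*The factor $1+o(1)$ cannot be replaced by a constant smaller than one.*

**Proof.** Part 1 is Theorems 4.3 and 5.4 with $V=1$. Part 3 follows from the same theorems with $n$ fixed and $V\to\infty$. For part 2, use Theorem 4.4, and apply Theorem 5.4 to an elliptic region containing $K$. ∎

## 6. Conclusions

We have located the limit of bias reduction for the Dhillon scale parameter from complete samples with unknown shape. The MLE and the Jeffreys posterior median have infinite bias, and unbiased estimation with finite variance is impossible even locally. Yet an efficient estimator can have bias $\exp\{-(C_K+o(1))n^2\log^2n\}$ on any elliptic region. No estimator with pointwise bounded MSE improves the constant.

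The two features of this exponent have separate sources. A sample of size $n$ allows about $n/2$ powers of $\log\theta$ to be estimated without bias, and the resulting factorial supplies $n\log n$. The square comes from approximating an exponential on an interval by functions bounded in a half-plane.

The estimator (22) serves to show that the bound is sharp. It depends on $K$, it is not guaranteed to be positive, and we make no claim about its performance at the sample sizes used in [17]. The optimal bias among positive estimators, the exact constant for other compact sets, and the effect of censoring are not determined here.

## Appendix A. Construction of the rational functions

**Proof of Lemma 2.2.** Write $\gamma=\gamma(I)$. Take the branch of $\sqrt{(t^2-s_-^2)(t^2-s_+^2)}$ on $\mathbb C\setminus(I\cup-I)$ that is asymptotic to $t^2$. It is real on the imaginary axis and purely imaginary on both sides of $I$. Therefore

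$$
\omega(\zeta)=\frac1\gamma\operatorname{Re}\int_\zeta^\infty\frac{dt}{\sqrt{(t^2-s_-^2)(t^2-s_+^2)}}
$$

is single-valued and harmonic on $\mathbb C_+\setminus I$. It extends continuously, with value $1$ on $I$ and value $0$ on the imaginary axis and at infinity.

By the maximum principle, $0\le\omega\le1$. Thus $\omega$ is superharmonic on $\mathbb C_+$, and its greatest harmonic minorant is zero. By the Riesz decomposition theorem [18, Section 4.5], such a function is the Green potential of its Riesz measure:

$$
\omega(\zeta)=\int_I\log\Bigl|\frac{\zeta+s}{\zeta-s}\Bigr|\,d\nu(s),
$$

where $\nu$ is a finite positive measure on $I$. Comparing the two formulas as $\zeta\to+\infty$ gives $2\int s\,d\nu=1/\gamma$.

Let the $s_i$ be $\lceil S\gamma\nu(I)\rceil$ equally spaced quantiles of $\nu/\nu(I)$. Their counting measure, divided by $S$, converges weakly to $\gamma\nu$. This proves part 1. It also shows that $S^{-1}\log|B_S|\to-\gamma\omega$ uniformly on compact subsets of $\mathbb C_+\setminus I$, which proves part 3.

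For any $\tau>0$, there is a thin ellipse around $I$ on which $\omega\ge1-\tau$. The maximum principle for $B_S$ inside this ellipse proves part 2.

Finally, $|\zeta+s|^2=|\zeta-s|^2+4s\operatorname{Re}\zeta$. This gives $|B_S|=1$ on the imaginary axis and, with $\log(1+x)\le x$, inequality (8). ∎

## Appendix B. Moments of the maximum likelihood estimator

**Proof of Lemma 3.2.** Put $\Delta_m=(\hat\alpha_Z,\hat\beta_Z-1)$. The Fisher information for $(\alpha,\beta)$ at $(0,1)$ is $\operatorname{diag}(1/3,(\pi^2+3)/9)$ [17]. By the asymptotic normality of the MLE in a regular model with concave log-likelihood [15], $\sqrt m\,\Delta_m$ converges in law to a centered normal vector with covariance $\operatorname{diag}(3,9/(\pi^2+3))$. We show that

$$
\mathbb E|\Delta_m|^4=O(m^{-2}).\tag{25}
$$

The negative Hessian of the log-likelihood of one observation $Z_i$ is

$$
2g(\alpha+\beta Z_i)\,(1,Z_i)^{\mathsf T}(1,Z_i)+\operatorname{diag}(0,\beta^{-2}).
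$$

It is always positive semidefinite. If $|Z_i|\le1$, it is at least a fixed positive multiple of the identity throughout the ball of radius $1/2$ about $(0,1)$. The average score $\bar s$ at $(0,1)$ is a mean of centered i.i.d. vectors with a finite exponential moment.

By Chernoff's bound, there is therefore a constant $c>0$ such that, outside an event of probability $O(e^{-c'm})$ with $c'>0$, the average log-likelihood is $c$-strongly concave on the ball and $|\bar s|<c/4$. Its maximizer then lies in the ball, and $|\Delta_m|\le2|\bar s|/c$. This case contributes $O(m^{-2})$ to (25).

On the exceptional event we use a deterministic bound. Put $r_i=\hat\alpha_Z+\hat\beta_ZZ_i$. The likelihood equations give $\sum_ir_i\tanh(r_i/2)=m$. Since $|r|\le r\tanh(r/2)+1$, we have $\sum_i|r_i|\le2m$. Hence

$$
\hat\beta_Z\le\frac{2m}{\operatorname{rg}(Z_1,\dots,Z_{10})},\qquad|\hat\alpha_Z|\le2m+\hat\beta_Z|Z_1|.
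$$

By (21) with $d=4$, we get $\mathbb E|\Delta_m|^8\le Cm^8$ for all $m\ge10$. The Cauchy–Schwarz inequality shows that the exceptional event contributes an exponentially small amount. This proves (25).

The first two moments of $\sqrt m\,\Delta_m$ therefore converge to those of its normal limit. By symmetry of the logistic law, $\mathbb E\hat\alpha_Z=0$. Equation (9) gives

$$
\tilde\alpha_m=\frac{\hat\alpha_Z+\alpha\hat\beta_Z}{\mathbb E\hat\beta_Z},
$$

which has mean $\alpha$. Its variance, multiplied by $m$, is a quadratic polynomial in $\alpha$ whose coefficients converge to those of $3+9\alpha^2/(\pi^2+3)$. ∎
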